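# MAKING ROBUST AGGREGATION SUBLINEAR: A SERVER-SIDE WRAPPER IN $\mathcal O(M+p)$ TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Byzantine-robust server with $M$ clients and $p$ parameters is presented with $Mp$ numbers per round. The recent Projected Dimensionality Reduction (PDR) wrapper processes them in $\tilde{\mathcal O}(Mp)$ time, plus one call to a robust aggregator in dimension $\tilde{\mathcal O}(M/\epsilon^2)$, and inflates the error floor by $\frac{1+\epsilon}{1-\epsilon}$. We show that almost none of these numbers need to be read. Our wrapper, Cross-Sampled Aggregation (CSA), reads a few uploads in full and uses them to choose a few coordinates. It then runs an arbitrary robust aggregator on those coordinates of all clients. For a constant Byzantine fraction and constant $\epsilon$, a round costs $\mathcal O(M+p)$ plus one aggregator call in constant dimension. Every term of PDR's non-convex bound is matched or reduced, the floor is halved, and the bound holds in unconditional expectation. Spreading each step over several rounds removes both the inflation factor and the gradient variance from the floor, at the same $\mathcal O(1/\sqrt T)$ rate. We also prove lower bounds. The order $M+p$ is optimal, and a server that samples obliviously, samples only clients, or samples only coordinates needs $\Omega(Mp)$ reads for such a guarantee.

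## 1 INTRODUCTION

In Federated Learning (FL), a server combines gradients from $M$ clients, of which $B$ may be Byzantine. Robust aggregators such as Krum (Blanchard et al., 2017) limit the damage, but they are expensive when the model dimension $p$ is large. PDR (Anonymous, 2027; see also Zuo et al., 2026) runs the aggregator on a sparse subspace embedding of the uploads and applies the resulting weights to the original vectors. This retains the usual convergence rates and brings the cost close to that of reading the $M\times p$ matrix of uploads. We ask whether a wrapper can give the same guarantee without reading this matrix.

Earlier work saves along one side of the matrix. Shared random masks (Data & Diggavi, 2020; Gupta et al., 2025) and client-side Johnson–Lindenstrauss maps (Xia et al., 2025; Shestakov et al., 2026) shorten each upload to $k$ numbers, but mapping these back to $\mathbb R^p$ multiplies second moments by about $p/k$. Acharya et al. (2022) sample coordinates by their norms, which they compute from all uploads. Client subsampling (Allouah et al., 2024) is sublinear if a failure probability is allowed and the Byzantine fraction stays away from $1/2$. However, it needs an honest majority in every sample, and the required sample grows to all $M$ clients near the breakdown point. Malinovsky et al. (2024) tolerate bad samples but use occasional rounds of full participation. Momentum removes the gradient variance from the floor (Karimireddy et al., 2022), also under partial participation (Otsuka et al., 2026), but both methods aggregate $M$ vectors of length $p$ in each round.

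We sample on both sides, in sequence. A few random uploads nearly span the honest mean, and Byzantine vectors among them cannot destroy this property. The server therefore need not decide which sampled vectors are honest. It only needs the coefficients of the honest mean along them, and these can be estimated from a few coordinates. Those coordinates are read from *every* client, so the aggregator always faces the true Byzantine fraction.

The sampling tools are classical. They are length-squared sampling and CUR approximation (Frieze et al., 2004; Drineas et al., 2006), ridge leverage scores (Alaoui & Mahoney, 2015), and Maurey's empirical method (Pisier, 1981). Clarkson et al. (2012) used row and column sampling to train linear classifiers in sublinear time. What is new here is a reduction that works when an adversary influences the sampling distribution and an arbitrary nonlinear aggregator acts on the sample.

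Our contributions are:

- **A sublinear-time wrapper.** For any $(b,c)$-robust aggregator, CSA improves PDR's convergence bounds using $\tilde{\mathcal O}\big((M+p)(1+\frac1{cb})/\epsilon\big)$ operations per round and one low-dimensional aggregator call (Corollary 3.6, Theorem 3.9).
- **A floor without inflation or gradient variance.** With several rounds per step, the floor falls from PDR's $4cb\frac{1+\epsilon}{1-\epsilon}(\sigma^2+2\kappa^2)$ to $4cb\kappa^2$. The cost still has no $Mp$ term (Corollary 3.7).
- **Lower bounds.** Sampling adaptively on both sides is necessary, and the leading term of the cost is optimal up to logarithms on well-conditioned problems (Theorems 3.11 and 3.12).

## 2 METHODOLOGY

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $e_j$ for the $j$-th standard basis vector. The notation $\tilde{\mathcal O}$ hides logarithmic factors.

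### 2.1 PROBLEM SETUP

**FL optimization problem:** We use the setting of PDR. Client $m$ holds a known share $\pi_m$ of the data, with $\sum_m\pi_m=1$. An unknown, fixed set of $B$ clients is Byzantine, and its total share is $b<1/2$. The other clients form the honest set $\mathcal H$. With $\lambda_m=\pi_m/(1-b)$, the objective is
$$F(w)=\sum_{m\in\mathcal H}\lambda_mF_m(w),\qquad w\in\mathbb R^p .$$

**Byzantine attacks:** An honest client answers a broadcast $w$ with a stochastic gradient $\nabla F_m(w,\xi)$. Its mini-batch $\xi$ is fresh and independent of all other mini-batches and of the server's coins. Byzantine uploads are arbitrary. They may depend on the honest uploads and on every coin that the server has already drawn.

**Robust aggregator:** We use PDR's weighted form of the criterion of Karimireddy et al. (2022).

**Definition 2.1 ($(b,c)$-robustness).** A rule RAgg is $(b,c)$-robust if, for inputs $y_1,\dots,y_M$ of any dimension and any joint distribution,
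$$\mathbb E\Big\|\mathrm{RAgg}(y_1,\dots,y_M)-\sum_{m\in\mathcal H}\lambda_my_m\Big\|^2\le cb\max_{i,j\in\mathcal H}\mathbb E\|y_i-y_j\|^2 .$$
Its running time on inputs in $\mathbb R^k$ is denoted by $C_{\rm RAgg}(M,k)$.

For example, with equal shares, the coordinate-wise trimmed mean has $c=\mathcal O((1-2b)^{-2})$ and $C_{\rm RAgg}(M,k)=\mathcal O(Mk)$. The bound on $c$ follows by taking expectations in the deterministic guarantee of Allouah et al. (2023).

**Cost model:** As in PDR, we count server operations and exclude client computation and transmission. Reading one entry of one upload costs one operation.

### 2.2 ALGORITHM

CSA has two integer parameters: the number $r\ge18$ of uploads read in full, and a repetition count $n\ge1$. The sketch dimension is
$$k=\lceil 4r\ln r\rceil .$$
One step takes $2n-1$ rounds, so $K$ steps take $T=(2n-1)K$ rounds. For $n=1$ the communication protocol is exactly that of PDR.

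**Algorithm 1: step $t$ of CSA.** Broadcast $w^t$ in $2n-1$ consecutive rounds. Let $g_m^\tau$ be the upload of client $m$ in the $\tau$-th of them.

1. **Rows.** For $i=1,\dots,r$, independently draw $m_i\sim\pi$ and a uniform $\tau_i\in\{1,\dots,n\}$. Read $x_i=g_{m_i}^{\tau_i}$ and set $u_i=x_i/\|x_i\|$, or $u_i=e_1$ if $x_i=0$. Let $U=[u_1,\dots,u_r]\in\mathbb R^{p\times r}$.
2. **Columns.** Set $q_j=\|U^\top e_j\|^2/r$, which defines a probability vector. Draw $j_1,\dots,j_k$ independently from $q$. Let $P\in\mathbb R^{k\times p}$ have $l$-th row $e_{j_l}^\top/\sqrt{kq_{j_l}}$.
3. **Aggregation.** Write $h_m=\frac1n\sum_{\tau=n}^{2n-1}g_m^\tau$. Reading only the sampled coordinates, compute $z=\mathrm{RAgg}(Ph_1,\dots,Ph_M)$.
4. **Reconstruction.** Start from $a=0\in\mathbb R^r$ and $f=P^\top z$. Repeat $2k$ times: draw a uniform $i\in\{1,\dots,r\}$ and set
$$s=\tfrac12(\langle u_i,f\rangle-a_i),\qquad a_i\leftarrow a_i+s,\qquad f\leftarrow f-su_i .$$
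Let $g^t$ be the projection of $Ua$ onto the ball of radius $\sqrt3\|z\|$ about the origin.
5. **Update.** Set $w^{t+1}=w^t-\eta^tg^t$.

Step 4 is randomized coordinate descent on the ridge objective $\|P^\top z-Ua\|^2+\|a\|^2$. The exact minimizer would give $Ua=\Phi P^\top z$, where
$$\Phi=U(I+U^\top U)^{-1}U^\top,\qquad 0\preceq\Phi\preceq I .$$

**Remark 2.2 (Scope).** CSA uses only the output of RAgg and needs no reliability weights. It therefore also wraps coordinate-wise rules, which PDR excludes. Byzantine clients may see each request before answering it, so entries that the server does not request need not be transmitted.

## 3 THEORETICAL RESULTS

We give the cost first, then the convergence bounds, and then the lower bounds. The proofs are in the appendices.

### 3.1 ASSUMPTIONS

The assumptions below follow from those of PDR.

**Assumption 3.1 (Smoothness).** $F(w')\le F(w)+\langle\nabla F(w),w'-w\rangle+\frac L2\|w'-w\|^2$ for all $w,w'$.

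**Assumption 3.2 (Noise and heterogeneity).** For all $w$ and all $m\in\mathcal H$, the stochastic gradient is unbiased, and
$$\mathbb E\|\nabla F_m(w,\xi)-\nabla F_m(w)\|^2\le\sigma^2,\qquad\|\nabla F_m(w)-\nabla F(w)\|^2\le\kappa^2 .$$

**Assumption 3.3 (Strong convexity; Theorem 3.9 only).** $F$ is $\mu$-strongly convex, with minimizer $w^*$.

Let $D=F(w^0)-\inf F$, which we take to be finite, and define
$$V=\sigma^2+\kappa^2,\qquad\omega=\sum_{m\in\mathcal H}\lambda_m^2,\qquad\Gamma_n=2cb\Big(\frac{\sigma^2}n+2\kappa^2\Big),\qquad\Delta_\epsilon=\frac{1+\epsilon}{1-\epsilon}\Gamma_1 .$$
Here $\Gamma_n$ is the error bound that Definition 2.1 gives for the unsketched vectors $h_m$.

The result we improve is Theorem 3.8 of PDR. For step sizes $\tilde\eta^t\le\frac1{4L}$, it states that, with probability $1-\delta$ over the projections,
$$\frac{\sum_t\tilde\eta^t\,\mathbb E\|\nabla F(w^t)\|^2}{\sum_t\tilde\eta^t}\le\frac{4D}{\sum_t\tilde\eta^t}+2\Delta_\epsilon+\frac{4L\sum_t(\tilde\eta^t)^2}{\sum_t\tilde\eta^t}(\Delta_\epsilon+\omega\sigma^2).\tag{1}$$

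### 3.2 TIME COMPLEXITY ANALYSIS

A step reads at most $rp+nkM$ entries. Forming $U$ and $q$ costs $\mathcal O(rp)$, and drawing the indices by the alias method costs $\mathcal O(M+p+k)$. The sketches cost $\mathcal O(nkM)$, and each reconstruction iteration costs $\mathcal O(p)$. The total per step is
$$\mathcal O\big((p+nM)\,r\log r+C_{\rm RAgg}(M,k)\big).\tag{2}$$
Outside the aggregator, the memory is $\mathcal O(rp+kM)$.

### 3.3 CONVERGENCE ANALYSIS

PDR's analysis shows that the update is close to the honest mean. The update of CSA need not be close to it, even when all honest uploads coincide. We instead prove a descent inequality, in which the aggregator's error appears with coefficient exactly one. Set
$$\chi=1-\frac9r,\qquad R=\frac{10V}r+\frac{4(n-1)\omega\sigma^2}{n^2}.$$

**Lemma 3.4.** *Under Assumption 3.2, let $0<\eta\le\frac1{7L}$ and $v=\nabla F(w^t)$. Conditionally on the history before step $t$,*
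$$2\,\mathbb E\langle v,g^t\rangle-L\eta\,\mathbb E\|g^t\|^2\ge\chi\|v\|^2-\Gamma_n-R-\frac{6L\eta\,\omega\sigma^2}n .$$

*Proof.* See Appendix A. □

**Theorem 3.5.** *Under Assumptions 3.1 and 3.2, run CSA with any $(b,c)$-robust aggregator and step sizes $0<\eta^t\le\frac1{7L}$. Against every attack,*
$$\chi\,\frac{\sum_{t<K}\eta^t\,\mathbb E\|\nabla F(w^t)\|^2}{\sum_{t<K}\eta^t}\le\frac{2D}{\sum_t\eta^t}+\Gamma_n+R+\frac{6L\sum_t(\eta^t)^2}{\sum_t\eta^t}\cdot\frac{\omega\sigma^2}n .\tag{3}$$
*The expectation is over all randomness.*

**Corollary 3.6 (One round per step).** *Let $cb>0$, $\epsilon\in(0,1)$ and $0<\tilde\eta^t\le\frac1{4L}$. Take*
$$n=1,\qquad r=\Big\lceil\max\Big\{72,\ \frac9\epsilon,\ \frac5{\epsilon cb}\Big\}\Big\rceil,\qquad\eta^t=\tfrac47\tilde\eta^t .$$
*Then*
$$\frac{\sum_t\tilde\eta^t\,\mathbb E\|\nabla F(w^t)\|^2}{\sum_t\tilde\eta^t}\le\frac{4D}{\sum_t\tilde\eta^t}+\Delta_\epsilon+\frac{4L\sum_t(\tilde\eta^t)^2}{\sum_t\tilde\eta^t}\,\omega\sigma^2 .\tag{4}$$
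*If $\epsilon$ and $cb$ are bounded below by positive constants, each round costs $\mathcal O(M+p)+C_{\rm RAgg}(M,\mathcal O(1))$.*

**Corollary 3.7 (Several rounds per step).** *With $\eta^t=\frac1{7L}$,*
$$\frac1K\sum_{t<K}\mathbb E\|\nabla F(w^t)\|^2\le4cb\kappa^2+\frac{28LD}K+\frac{20V+72cb\kappa^2}r+\frac{(4cb+10\omega)\sigma^2}n .\tag{5}$$

*Proof of Theorem 3.5 and both corollaries.* See Appendix B. □

**Remark 3.8.** The costs below are for an aggregator with $C_{\rm RAgg}(M,k)=\mathcal O(Mk)$.

- **Comparison with PDR:** No term of (4) exceeds its counterpart in (1), and no failure event is excluded. The factor of two in the floor comes from a tighter descent estimate. The main gain is the cost.
- **Convergence rate:** Taking $K$, $r$ and $n$ of order $\sqrt T$ in (5) gives $4cb\kappa^2+\mathcal O(1/\sqrt T)$. The amortized cost is $\tilde{\mathcal O}(p+M\sqrt T)$ per round.
- **Total work:** Let $cb=\mathcal O(1)$. For small $\alpha$, reaching $4cb\kappa^2+\alpha$ takes $\mathcal O(LD/\alpha+LD(cb+\omega)\sigma^2/\alpha^2)$ rounds. This is the leading order for robust momentum (Karimireddy et al., 2022), which spends $\Omega(Mp)$ in every round. The total work of CSA is
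$$\tilde{\mathcal O}\Big(\frac{LDV}{\alpha^2}\Big[p+M+\frac{M(cb+\omega)\sigma^2}\alpha\Big]\Big).$$
Up to logarithms, the term containing $p$ is the standard work bound for SGD with one sampled client per step and no adversary.

**Theorem 3.9.** *Under Assumptions 3.1–3.3, CSA with a constant step size $0<\eta\le\frac1{7L}$ satisfies*
$$\mathbb E\|w^K-w^*\|^2\le\frac{2D}\mu(1-\chi\mu\eta)^K+\frac{\Gamma_n+R+6L\eta\,\omega\sigma^2/n}{\chi\mu^2}.\tag{6}$$

*Proof.* See Appendix B. □

**Remark 3.10.**

- **Convergence rate:** For $n=1$, the choice $\eta=\min\{\frac1{7L},\frac{2\ln T}{\mu T}\}$ gives a transient term $\tilde{\mathcal O}(1/T)$.
- **Optimality gap:** With $n$ and $r$ as in Corollary 3.6, the floor is at most $\Delta_\epsilon/\mu^2$, a quarter of the floor in PDR's Theorem 3.10. Letting $r$ and $n$ grow reduces it to $4cb\kappa^2/\mu^2$.

### 3.4 LOWER BOUNDS

Consider any randomized server that chooses its broadcasts, reads entries adaptively for a finite number of rounds, and outputs $\hat w$. Call the server *restricted* if at least one of the following holds:

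- the positions it reads are chosen independently of the uploads;
- it reads only whole uploads;
- whenever it reads a coordinate, it reads that coordinate from all clients.

The last two kinds may be adaptive. This class includes PDR, shared random masks, and all forms of client subsampling.

**Theorem 3.11.** *Let the shares be equal and let $B<M/2$. Consider the noiseless problems with honest losses $F_m(w)=\frac12\|w-\theta\|^2$, where $\theta\in\{0,e_1,\dots,e_p\}$. Suppose that one of the following guarantees holds for all such problems, Byzantine sets and attacks:*

*(I) $\mathbb E\|\hat w-\theta\|^2\le\frac23\|\theta\|^2$;*

*(II) $M=2B+1$ and $\mathbb P(\|\hat w-\theta\|<\frac12)\ge\frac23$.*

*Then on some instance the server reads at least $\max\{p,B+1\}/3$ entries in expectation. If it is restricted, it reads at least $(B+1)p/3$.*

**Theorem 3.12.** *Let $0<\alpha\le\sigma^2/20$. Suppose a server achieves $\mathbb E\|\hat w-w^*\|^2\le\alpha$ on all problems with $L=\mu=1$, $\kappa=0$ and variance at most $\sigma^2$. Then on one of them it reads at least $p\sigma^2/(30\alpha)$ entries in expectation.*

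*Proof of both theorems.* See Appendix C. □

**Remark 3.13 (Tightness).**

- On the problems of Theorem 3.11, run CSA from $w^0=0$ with the trimmed mean, $r=18$, $n=1$, $\eta=1/7$ and $K=35$. By (6), its mean squared error is at most $(13/14)^{35}\|\theta\|^2\le\|\theta\|^2/12$. This gives (I), and Markov's inequality gives (II) when $M=2B+1$. The total work is $\mathcal O(M+p)$. For $B=\Theta(M)$ this is optimal, whereas every restricted server needs $\Omega(Mp)$.
- On the problems of Theorem 3.12, (2) and (6) give total work $\tilde{\mathcal O}((p+nM)\sigma^2/\alpha)$ with $n=\mathcal O(1+(cb+\omega)\sigma^2/\alpha)$. This is optimal up to logarithms when $p\ge nM$.

## 4 CONCLUSION

A robust aggregator can keep its convergence guarantee while the server inspects only a few rows and columns of the upload matrix. For a constant Byzantine fraction, this lowers the cost of a round from $\tilde{\mathcal O}(Mp)$ to $\mathcal O(M+p)$. The results are theoretical and the constants are not optimized. The saving requires $r\log r\ll\min\{M,p\}$, so it concerns large federations, and we make no claim about wall-clock time.

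## A PROOF OF LEMMA 3.4

Condition throughout on the history before step $t$, so that $v=\nabla F(w^t)$ is fixed. Write $g=g^t$, and let $\mathcal X$ be the collection of all honest uploads in this step. The order in which the coins are drawn gives three facts.

- The pairs $(m_i,\tau_i)$ are i.i.d. and independent of $\mathcal X$.
- Given $\mathcal X$ and $U$, the indices $j_l$ are i.i.d. with law $q$.
- Given $U$, $P$ and $z$, the indices in step 4 are i.i.d. and uniform.

Let $\Pi$ be the coordinate projection onto the support of $q$. If $q_j=0$, then row $j$ of $U$ vanishes. Hence
$$\mathbb E[P^\top P\mid\mathcal X,U]=\Pi\preceq I,\qquad\Pi U=U .\tag{7}$$

Define
$$\bar g^\tau=\sum_{m\in\mathcal H}\lambda_mg_m^\tau,\qquad\bar h=\sum_{m\in\mathcal H}\lambda_mh_m,\qquad\zeta=\bar h-v,\qquad\psi=z-P\bar h .$$
The vectors $\bar g^\tau$ are independent, with mean $v$ and variance at most $\omega\sigma^2$. Thus $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|^2\le\omega\sigma^2/n$.

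For honest $i\ne j$, (7) and Assumption 3.2 give
$$\mathbb E\|Ph_i-Ph_j\|^2\le\mathbb E\|h_i-h_j\|^2\le2\sigma^2/n+4\kappa^2 .$$
Apply Definition 2.1 to the joint law of the sketches, including the randomness of $P$. This yields
$$\mathbb E\|\psi\|^2\le\Gamma_n .\tag{8}$$

### A.1 The sampled rows approximate the honest mean

**Lemma A.1.** *The quantity $\rho=\mathbb E[\bar h^\top(I-\Phi)\bar h]$ satisfies*
$$\rho\le\frac{4(V+\|v\|^2)}r+\frac{2(n-1)\omega\sigma^2}{n^2}.$$

*Proof.* Minimizing a quadratic gives the identity
$$\bar h^\top(I-\Phi)\bar h=\min_{a\in\mathbb R^r}\big\{\|\bar h-Ua\|^2+\|a\|^2\big\}.$$
We bound the minimum using coefficients that ignore the Byzantine samples. Set
$$a_i=\frac{\mathbf 1\{m_i\in\mathcal H\}\,\|x_i\|}{(1-b)r},\qquad Y_i=\frac{\mathbf 1\{m_i\in\mathcal H\}\,x_i}{1-b}.$$
Then $Ua=\frac1r\sum_iY_i$ and $\|a\|^2=\frac1{r^2}\sum_i\|Y_i\|^2$. Given $\mathcal X$, the $Y_i$ are i.i.d. with mean $\bar x=\frac1n\sum_{\tau\le n}\bar g^\tau$, and $\bar h$ is fixed. Therefore
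$$\rho\le\mathbb E\|\bar h-\bar x\|^2+\frac2r\,\mathbb E\|Y_1\|^2 .$$

Since $\sum_{m\in\mathcal H}\lambda_m\nabla F_m(w^t)=v$, we have $\sum_{m\in\mathcal H}\lambda_m\mathbb E\|g_m^\tau\|^2\le\|v\|^2+V$. It follows that
$$\mathbb E\|Y_1\|^2\le\frac{\|v\|^2+V}{1-b}\le2(\|v\|^2+V).$$
Finally,
$$n(\bar h-\bar x)=\sum_{\tau>n}(\bar g^\tau-v)-\sum_{\tau<n}(\bar g^\tau-v).$$
The right side has $2(n-1)$ independent centered terms, each of variance at most $\omega\sigma^2$. Combining these bounds proves the lemma. □

### A.2 The reconstruction is close to the ridge solution

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Let $X_l$ be independent positive semidefinite $r\times r$ matrices with $\|X_l\|\le R_0$, and let $\nu=\|\sum_l\mathbb EX_l\|>0$. Then, for $y\ge\nu$,
$$\mathbb P\Big(\Big\|\sum_lX_l\Big\|\ge y\Big)\le r\big(e^{y-\nu}(\nu/y)^y\big)^{1/R_0}.\tag{9}$$

**Lemma A.2.** *Let $g^\circ=\Phi P^\top z$. Then $\|g\|^2\le3\|z\|^2$, and $\|g-g^\circ\|\le\beta\|z\|$ for a random variable $\beta\ge0$ with $\mathbb E\beta^2\le4r^{-3}$.*

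*Proof.* The first claim holds by construction. For the second, set
$$G=I+U^\top U,\qquad W=G^{-1/2}U^\top,\qquad\Lambda=\|WP^\top\| .$$
Then $\Phi=W^\top W$ and $\|W\|\le1$, so $\|g^\circ\|\le\Lambda\|z\|$.

*The size of $\Lambda$.* Condition on $U$. We have $\Lambda^2=\|\sum_lX_l\|$, where
$$X_l=\frac{We_{j_l}e_{j_l}^\top W^\top}{kq_{j_l}} .$$
Since $G\succeq I$, we have $\|We_j\|^2\le\|U^\top e_j\|^2=rq_j$. Thus $\|X_l\|\le r/k$, and $\Lambda^2\le r$ always. By (7), $\sum_l\mathbb EX_l=WW^\top$, whose norm $\nu$ lies in $(0,1]$.

The function $\nu^3e^{-\nu}$ increases on $(0,1]$, and $\ln(27/e^2)>5/4$. Hence (9) with $y=3$ gives
$$\mathbb P(\Lambda^2\ge3)\le r\,(e^2/27)^{k/r}\le r^{-4}.$$
Together with $\Lambda^2\le r$, this yields
$$\mathbb E(\Lambda-\sqrt3)_+^2\le r^{-3}.\tag{10}$$

*The solver error.* We follow Leventhal & Lewis (2010). Condition on $U$, $P$ and $z$. Let $a^*=G^{-1}U^\top P^\top z$, so that $Ua^*=g^\circ$, and put $d=a-a^*$.

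Step 4 maintains $f=P^\top z-Ua$, so its increment is $s=-(Gd)_i/2$. Because $G_{ii}=2$, this increment decreases $d^\top Gd$ by $(Gd)_i^2/2$. The expected decrease is
$$\frac{\|Gd\|^2}{2r}\ge\frac{d^\top Gd}{2r}.$$
Initially $d^\top Gd=\|WP^\top z\|^2\le r\|z\|^2$. Also $\|Ud\|^2\le d^\top Gd$. After $2k$ iterations, therefore,
$$\mathbb E\big[\|Ua-g^\circ\|^2\mid U,P,z\big]\le e^{-k/r}\,r\|z\|^2\le r^{-3}\|z\|^2 .\tag{11}$$

*Combining the bounds.* Projection onto the ball is nonexpansive, and it moves $g^\circ$ by at most $(\Lambda-\sqrt3)_+\|z\|$. So
$$\|g-g^\circ\|\le\|Ua-g^\circ\|+(\Lambda-\sqrt3)_+\|z\| .$$
Set $\beta=\|g-g^\circ\|/\|z\|$ when $z\ne0$. When $z=0$ we have $g=g^\circ=0$, and we set $\beta=0$. Then (10) and (11) give $\mathbb E\beta^2\le4r^{-3}$. □

### A.3 The descent inequality

Let $\hat v=\Phi v$. The aggregation error $\psi$ may depend on $P$ in any way, so we complete the square in the sketch space before taking expectations:
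$$2\langle v,g^\circ\rangle=2\langle P\hat v,P\bar h+\psi\rangle=2\langle P\hat v,P\bar h\rangle-\|P\hat v\|^2+\|P\hat v+\psi\|^2-\|\psi\|^2 .\tag{12}$$
The vector $\hat v$ is determined by $U$ and lies in its range. By (7), the first two terms on the right have conditional expectation
$$2\langle\hat v,\bar h\rangle-\|\hat v\|^2=\|\bar h\|^2-\|\bar h-\hat v\|^2$$
given $\mathcal X$ and $U$.

Next, $\bar h-\hat v=(I-\Phi)\bar h+\Phi\zeta$. The eigenvalues of $\Phi$ lie in $[0,1]$. Convexity of the square, applied in each eigendirection, gives
$$\|\bar h-\hat v\|^2\le\bar h^\top(I-\Phi)\bar h+\zeta^\top\Phi\zeta .$$
Hence
$$\mathbb E\|\bar h-\hat v\|^2\le\rho+\mathbb E\|\zeta\|^2 .\tag{13}$$

Put $X=\mathbb E\|P\hat v+\psi\|^2$, which is finite by (7) and (8). Since $\mathbb E\|\bar h\|^2=\|v\|^2+\mathbb E\|\zeta\|^2$, equations (8), (12) and (13) give
$$2\,\mathbb E\langle v,g^\circ\rangle\ge\|v\|^2-\rho-\Gamma_n+X .\tag{14}$$
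The surplus $X$ will pay for the second moment of the update. Indeed $z=(P\hat v+\psi)+P(\bar h-\hat v)$, so (7) and (13) imply
$$\mathbb E\|z\|^2\le2\big(X+\rho+\omega\sigma^2/n\big).\tag{15}$$

By Lemma A.2,
$$2|\langle v,g-g^\circ\rangle|\le r\beta^2\|v\|^2+\frac{\|z\|^2}r,\qquad L\eta\|g\|^2\le3L\eta\|z\|^2 .$$
Set $\vartheta=\frac1r+3L\eta$, so that $\vartheta\le\frac1{18}+\frac37<\frac12$. Combining these bounds with (14) and (15),
$$
\begin{aligned}
2\,\mathbb E\langle v,g\rangle-L\eta\,\mathbb E\|g\|^2
&\ge\Big(1-\frac4{r^2}\Big)\|v\|^2-\rho-\Gamma_n+X-2\vartheta\Big(X+\rho+\frac{\omega\sigma^2}n\Big)\\
&\ge\Big(1-\frac1r\Big)\|v\|^2-2\rho-\Gamma_n-\frac{2V}r-\frac{6L\eta\,\omega\sigma^2}n .
\end{aligned}
$$
The last line uses $2\vartheta\le1$, $X\ge0$, $\rho\ge0$ and $\omega\sigma^2/n\le V$. Substituting Lemma A.1 for $\rho$ proves Lemma 3.4. □

## B PROOFS OF THE CONVERGENCE BOUNDS

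Assumption 3.1 and Lemma 3.4 give
$$\mathbb EF(w^{t+1})\le\mathbb EF(w^t)-\frac{\chi\eta^t}2\,\mathbb E\|\nabla F(w^t)\|^2+\frac{\eta^t}2\Big(\Gamma_n+R+\frac{6L\eta^t\omega\sigma^2}n\Big).\tag{16}$$
All these expectations are finite, by induction and because $F$ is bounded below.

**Theorem 3.5.** Sum (16) over $t<K$, use $F(w^K)\ge\inf F$, and divide by $\frac12\sum_t\eta^t$. □

**Corollary 3.6.** For $n=1$ and the stated $r$,
$$R=10V/r\le2\epsilon cbV\le\epsilon\Gamma_1,\qquad\chi\ge\max\{7/8,\ 1-\epsilon\}.$$
Thus $(\Gamma_1+R)/\chi\le\Delta_\epsilon$. Substitute $\eta^t=\frac47\tilde\eta^t$ in (3) and divide by $\chi$. The coefficient of the first term is at most $\frac87\cdot2\cdot\frac74=4$. That of the last term is at most $\frac87\cdot6\cdot\frac47<4$. The cost follows from (2). □

**Corollary 3.7.** With $\eta^t=\frac1{7L}$, the right side of (3) is at most
$$4cb\kappa^2+\frac{14LD}K+\frac{10V}r+\frac{(2cb+5\omega)\sigma^2}n .$$
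For $r\ge18$ we have $1/\chi\le1+18/r\le2$. Apply the first of these bounds to $4cb\kappa^2$ and the second to the other terms. □

**Theorem 3.9.** Strong convexity gives $\|\nabla F(w)\|^2\ge2\mu(F(w)-F(w^*))$. Let $D_t=\mathbb EF(w^t)-F(w^*)$. Then (16) implies
$$D_{t+1}\le(1-\chi\mu\eta)D_t+\frac\eta2\Big(\Gamma_n+R+\frac{6L\eta\,\omega\sigma^2}n\Big).$$
Here $0<\chi\mu\eta<1$, because $\mu\le L$. Sum the geometric series and use $\mathbb E\|w^K-w^*\|^2\le2D_K/\mu$. □

## C PROOFS OF THE LOWER BOUNDS

**Theorem 3.11.** For a set $A$ of clients, let $(A,j)$ be the configuration in which clients in $A$ always answer $w$ with $w-e_j$, and the others answer with $w$. This is a valid instance with $\theta=0$ if $|A|\le B$. It is a valid instance with $\theta=e_j$ if $|A|\ge M-B$.

Use the same server coins on all configurations. The runs on $(A,j)$ and $(A',j)$ then agree until the server reads coordinate $j$ of a client in $A\triangle A'$. Let $Z_j$ be the number of clients whose coordinate $j$ is ever read. We claim that for every $j$ there is a valid instance $(A,j)$ on which
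$$\mathbb EZ_j\ge\frac{B+1}3,\qquad\mathbb P(Z_j\ge1)\ge\frac13 .\tag{17}$$

*Under (I),* let $A$ contain all clients. The output $0$ has squared error $1$, so $\hat w\ne0$ with probability at least $1/3$. On the other hand, almost surely the output is $0$ on all of the finitely many configurations $(A',j)$ with $|A'|\le B$. For a given run on $(A,j)$, let $A'$ be the set of clients whose coordinate $j$ was read. The run on $(A',j)$ is identical. Hence $\hat w\ne0$ forces $Z_j\ge B+1$ almost surely, and (17) follows.

*Under (II),* take $|A|=B+1$ and fix $i\in A$. The instances $(A,j)$ and $(A\setminus\{i\},j)$ have disjoint sets of successful outputs. Both runs succeed with probability at least $1/3$, and in that case they differ. So coordinate $j$ of client $i$ is read on $(A,j)$ with probability at least $1/3$. Summing over $i\in A$ gives (17).

By (17), every server reads at least $(B+1)/3$ entries in expectation on some instance. The run on $(A,j)$ agrees with the run on the instance $A=\emptyset$ until coordinate $j$ is first read. On that single instance, the server therefore touches at least $p/3$ distinct coordinates in expectation. This proves the general bound.

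For the three kinds of restricted server:

- If the positions do not depend on the uploads, each $Z_j$ has the same law on all instances. Summing (17) over $j$ gives at least $(B+1)p/3$ reads.
- A server that reads whole uploads reads at least $pZ_1$ entries, and (17) applies.
- A server that reads whole coordinates reads at least $Mp/3$ entries in expectation on the instance $A=\emptyset$. □

**Theorem 3.12.** We use Assouad's method. Choose a rational $\gamma>0$ with $4\alpha/\sigma^2<\gamma^2\le5\alpha/\sigma^2\le1/4$, and set $a=\sigma/\sqrt p$.

For $\phi\in\{\pm1\}^p$, let a sample $\xi\in\{\pm a\}^p$ have independent coordinates with means $a\gamma\phi_j$. Since $\gamma$ is rational, this is the uniform distribution on a finite dataset with repetitions. Every client, including the Byzantine ones, uploads the gradient of $\frac12\|w-\xi\|^2$ for a fresh sample. Then $L=\mu=1$, $\kappa=0$, the variance is at most $\sigma^2$, and $w^*=a\gamma\phi$.

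Let $\mathbb P_\phi$ be the law of the server's transcript, and let $\phi^j$ be $\phi$ with sign $j$ flipped. Let $N_j$ count the distinct entries read in coordinate $j$. Each such entry reveals one independent sign, so the chain rule gives
$$\mathrm{KL}(\mathbb P_\phi\,\|\,\mathbb P_{\phi^j})=\gamma\ln\frac{1+\gamma}{1-\gamma}\;\mathbb E_\phi N_j\le3\gamma^2\,\mathbb E_\phi N_j .$$

Let $N$ be the expected total number of reads when $\phi$ is uniform. A wrong sign in $\hat w_j$ costs at least $a^2\gamma^2$ in squared error. The probabilities of a wrong sign under $\phi$ and $\phi^j$ sum to at least $1-\mathrm{TV}(\mathbb P_\phi,\mathbb P_{\phi^j})$. By Pinsker's and Jensen's inequalities, the risk averaged over $\phi$ is therefore at least
$$\frac{\sigma^2\gamma^2}2\left(1-\sqrt{\frac{3\gamma^2N}{2p}}\right).$$
If $N\le p/(6\gamma^2)$, this is at least $\sigma^2\gamma^2/4>\alpha$, a contradiction. Hence $N>p/(6\gamma^2)\ge p\sigma^2/(30\alpha)$. □
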